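\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\approxbar}{\mathrel{\overline{\approx}}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}
\newcommand{\mA}{\boldsymbol{A}}\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mC}{\boldsymbol{C}}\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mE}{\boldsymbol{E}}\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mG}{\boldsymbol{G}}\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mJ}{\boldsymbol{J}}\newcommand{\mL}{\boldsymbol{L}}
\newcommand{\mM}{\boldsymbol{M}}\newcommand{\mP}{\boldsymbol{P}}
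\newcommand{\mQ}{\boldsymbol{Q}}\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mS}{\boldsymbol{S}}\newcommand{\mY}{\boldsymbol{Y}}
\newcommand{\mZ}{\boldsymbol{Z}}\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\vu}{\boldsymbol{u}}\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\Sint}{\mS^{\mathrm{int}}}
\newcommand{\Sfrac}{\mS^{\mathrm{frac}}}

\title{Entrywise Inversion of Arbitrary Nonsingular\\ Integer Matrices in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entrywise inversion: given a nonsingular matrix, approximate every entry of its inverse to small relative error. Even for an $n\times n$ matrix of small integers, these entries can be exponentially large or exponentially small, and the exact inverse can occupy $\Omega(n^3)$ bits. Subcubic algorithms are known for diagonally dominant matrices with nonpositive off-diagonal entries, whose inverses are sums of nonnegative terms.

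We remove the assumptions on signs and dominance. For every nonsingular integer matrix with entries in $[-U,U]$, our Monte Carlo algorithm computes all entries of the inverse, correctly rounded to $b$ significant bits, with $\Otil(n^{2.976}(\log U+b))$ bit operations. The bound does not depend on the condition number. The algorithm finds the leading digits of each entry without computing the digits that cancel. It does so using an approximate form of non-rigidity of the Fourier matrix.
\end{abstract}

\section{Introduction}

The natural floating-point answer to a matrix inversion problem is the true inverse with each entry rounded. This answer has about $n^2$ bits, up to logarithmic factors. Numerical algorithms do not produce it, because an entry that is small compared to the norm of the inverse may come out with no correct digit. Exact algorithms do produce it, but they first write down $n^2$ rational numbers with about $n$ digits each. No improvement in matrix multiplication can make that route subcubic.

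Chen, Ghadiri, Nguyen, Peng, and Yang~\cite{CGNPY24} studied the bit complexity of entrywise inversion, motivated by exponentially small escape probabilities of random walks. They gave a cubic algorithm for RDDL matrices with floating-point entries. These are the row diagonally dominant matrices with positive diagonal and nonpositive off-diagonal entries. Ghadiri, Nguyen, and Yang~\cite{GNY25} then gave a subcubic algorithm for integer RDDL matrices. Both results use the fact that each entry of the inverse is a sum of nonnegative terms.

For a general matrix, an entry can be small because $\Theta(n)$ leading digits cancel, and the number of cancelled digits can differ from entry to entry. We show that a subcubic algorithm exists nevertheless.

\begin{restatable}{theorem}{mainTheorem}\label{thm:main}
Let $\mA\in\Z^{n\times n}$ be nonsingular with entries in $[-U,U]$, where $U\ge2$, and let $b\geq 1$. There is a randomized algorithm that uses $\Otil\left(n^{2.976}(\log U+b)\right)$ bit operations and, with probability at least $1-1/n$, returns $\mA^{-1}$ with every entry correctly rounded to a floating-point number with $b$ significant bits.
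\end{restatable}

In particular, the algorithm finds all zeros and all signs of $\mA^{-1}$. Taking $b=\lceil\log_2(1/\epsilon)\rceil+1$ approximates every entry within a factor of $e^{\epsilon}$. To our knowledge, the best published bounds for this problem come from exact inversion. They are $\Otil(n^{\omega+1}\log U)$ in general, where $\omega$ is the matrix multiplication exponent, and $\Otil(n^3(\log U+\log\kappa))$ for condition number $\kappa$~\cite{S15}. We know of no earlier subcubic bound even when $\kappa=O(1)$.

A matrix in a fixed format such as IEEE double precision is a power of two times an integer matrix with $\log U=O(1)$. Its correctly rounded inverse is therefore asymptotically cheaper than one run of classical Gaussian elimination in that format. This is only an asymptotic statement, since our constants are very large. Also, our running time is linear in the \emph{fixed-point} length of the input entries, so Theorem~\ref{thm:main} does not cover the long input exponents allowed in~\cite{CGNPY24}.

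Our main tool lets each of $n^2$ pairs of sequences request its own entry of their correlation.

\begin{restatable}{theorem}{corrTheorem}\label{thm:corr}
Let $k\le n^{0.0243}$, $n^{0.3}\le\Lambda\le n$, and $w\ge\log n$. For $i,j\in[n]$ and $t\in[k]$, let $(f_{it}[l])_{0\le l<2\Lambda}$ and $(g_{tj}[l])_{0\le l<\Lambda}$ be sequences of $O(w)$-bit integers. Given $W\subseteq[n]^2$ and a shift $\tau_{ij}\in\{0,\dots,\Lambda-1\}$ for each $(i,j)\in W$, the numbers
\[
c_{ij}=\sum_{t=1}^{k}\sum_{l=0}^{\Lambda-1}f_{it}[l+\tau_{ij}]\,g_{tj}[l],\qquad (i,j)\in W,
\]
can be computed deterministically with $\Otil\left(n^{-0.0242}\,\Lambda\,(n^2+k|W|)\,w\right)$ bit operations.
\end{restatable}

For $k=1$, $\Lambda=n$, and $W=[n]^2$, both direct evaluation and one FFT per pair take about $n^3$ operations. Theorem~\ref{thm:corr} takes about $n^{2.9758}$. In our application the sequences come from the digits of long numbers, and $\tau_{ij}$ is the position at which entry $(i,j)$ looks for its leading digit.

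Section~\ref{sec:related} discusses earlier approaches and the ideas we take from them, and Section~\ref{sec:prelim} lists the results we use. Section~\ref{sec:split} describes the integer part and the fractional part of $\mA^{-1}$, each by a low-rank matrix of long numbers plus a matrix of short numbers. Section~\ref{sec:corr} proves Theorem~\ref{thm:corr}. Section~\ref{sec:float} combines the two in a binary search for the exponent of each entry.

\subsection{Discussion and Related Work}\label{sec:related}

Cancellation already arises in simple questions about random walks. Let $\mathbb{P}(s,t,p)$ be the probability that a walk from $s$ reaches $t$ before $p$.

\begin{example}\label{ex:cancel}
Attach two paths, with $r$ and $r+1$ vertices, to a vertex $t$, and let $s$ and $s'$ be their endpoints next to $t$. Join each path vertex to $p$ by an edge whose weight brings its degree to three. Let $d_0=1$, $d_1=3$, and $d_{i+1}=3d_i-d_{i-1}$. Then $\mathbb{P}(s,t,p)=d_{r-1}/d_r$ and $\mathbb{P}(s',t,p)=d_r/d_{r+1}$. Both lie in $[1/3,1/2]$, but
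\[
\mathbb{P}(s',t,p)-\mathbb{P}(s,t,p)=\frac{1}{d_rd_{r+1}}=2^{-\Theta(r)}.
\]
Approximations of the two probabilities to $o(r)$ bits do not reveal which one is larger.
\end{example}

Because Theorem~\ref{thm:main} allows arbitrary signs, such differences can be built into the matrix.

\begin{restatable}{corollary}{signedCorollary}\label{cor:signed}
Let $\mA,\mB,\mC,\mD\in\Z^{n\times n}$ have entries in $[-U,U]$, with $\mA$ nonsingular. The guarantee of Theorem~\ref{thm:main} also holds for $\mD+\mC\mA^{-1}\mB$.
\end{restatable}

This covers Schur complements and linear systems with $n$ signed right-hand sides. As another example, take a directed graph with bounded integer weights in which every vertex can reach $p$. If $\mA$ is its out-degree Laplacian with $p$ removed, then $\mathbb{P}(s,t,p)=(\mA^{-1})_{st}/(\mA^{-1})_{tt}$. So the differences in Example~\ref{ex:cancel} can be computed to relative accuracy in subcubic time, for any $n$ pairs $(s,s')$ and all $t\neq p$.

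\paragraph{Entrywise Laplacian solvers.}
For integer RDDL matrices, the algorithm of~\cite{GNY25} takes about $n^{\omega+1/2}$ bit operations, so it is faster than ours on that class. Farfan, Ghadiri, and Yang~\cite{FGY25} solve one symmetric integer RDDL system with a nonnegative right-hand side entrywise in almost-linear time. These algorithms discard contributions that are small relative to others. When the remaining contributions can cancel, this no longer bounds the relative error.

\paragraph{Fast matrix multiplication.}
Inversion by fast matrix multiplication has norm-wise error bounds~\cite{DDH07}. A nonzero entry of $\mA^{-1}$ can be $2^{-\Theta(n)}$ even for a well-conditioned matrix. These bounds therefore call for $\Omega(n)$ bits of precision and about $n^{\omega+1}$ bit operations, as discussed in~\cite{CGNPY24}.

\paragraph{Exact and $p$-adic methods.}
One integer system can be solved exactly in matrix multiplication time~\cite{S05,BLS19}. Storjohann~\cite{S15} introduced the \emph{outer product adjoint formula}, which represents $\mA^{-1}$ modulo integer matrices in about $n^2$ digits. Birmpilis, Labahn, and Storjohann~\cite{BLS23} compute it in matrix multiplication time, and we use their algorithm. Expanding one entry from this formula costs about $n$ operations, which is the cost we have to avoid. Recovering signs from modular data is an established technique for a single number~\cite{BEPP99}. We compare long integers using random primes, as in~\cite{KR87}.

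\paragraph{Gaussian elimination.}
To describe the integer part of $\mA^{-1}$, we run $\sqrt n$ steps of approximate complete pivoting on the inverse. We bound the pivots through their product, as in Wilkinson's analysis of pivot growth~\cite{W61}. For RDDL matrices, \cite{GNY25} use random walks to obtain a related decomposition into a part of rank about $\sqrt n$ and a part with condition number about $\exp(\sqrt n)$.

\paragraph{Matrix rigidity.}
Alman and Williams~\cite{AW17} wrote the Walsh--Hadamard matrix as a low-rank matrix plus a sparse matrix by interpolating on the middle Hamming weights. Lemma~\ref{lem:poly} adapts their argument. Dvir and Liu~\cite{DL20} proved that Fourier matrices are not rigid, but for cyclic groups they reduce the rank only by a subpolynomial factor. We obtain a polynomial factor by allowing an inverse-polynomial error in each entry. An earlier algorithmic use of non-rigidity is~\cite{AR23}.

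\paragraph{Selected entries of products.}
Alman and Vassilevska Williams~\cite{AV26} recently obtained subcubic shortest-path algorithms by computing a prescribed sparse set of entries of a thin matrix product. Their formulation suggested the problem in Theorem~\ref{thm:corr}. Our proof exploits the structure of correlations and does not use their theorem.

\section{Preliminaries}\label{sec:prelim}

Bold letters denote vectors and matrices, $[n]=\{1,\dots,n\}$, and $\mx{\mM}=\max_{i,j}|\mM_{ij}|$. Logarithms are in base two. We count bit operations on a random access machine. The notation $\Otil$ hides factors polylogarithmic in $n$ and in the bit lengths involved. We assume that $n$ exceeds a sufficiently large constant, since otherwise all our problems can be solved directly.

\begin{definition}
For reals $x,y$, we write $x\approx_\epsilon y$ if $x=y=0$ or $e^{-\epsilon}\le x/y\le e^{\epsilon}$. For matrices, $\mZ\approxbar_\epsilon\mY$ means that $\mZ_{ij}\approx_\epsilon\mY_{ij}$ for all $i,j$.
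\end{definition}

From now on $\omega$ denotes the constant $2.372$. By~\cite{WXXZ24}, two $n\times n$ matrices of $\ell$-bit integers can be multiplied with $\Otil(n^\omega\ell)$ bit operations. By the same paper,
\begin{equation}\label{eq:rect}
\text{an $n\times d$ by $d\times n$ product with $d\le n^{0.321}$ takes $n^{2+o(1)}\,\Otil(\ell)$ bit operations.}
\end{equation}
We freely use near-linear-time integer arithmetic, Chinese remaindering, and the FFT. A matrix that is nonsingular modulo a prime $p$ can be inverted modulo $p^e$ with $\Otil(n^\omega e\log p)$ bit operations, by~\cite{BH74} and Newton iteration. We need three further results.

\begin{lemma}\label{lem:known}
Let $\mA\in\Z^{n\times n}$ be nonsingular with $\mx{\mA}\le U$, where $U\geq2$.
\begin{enumerate}
\item[(a)] \textup{\cite{S05,BLS19}} For $\vz\in\{-1,0,1\}^n$, the rational vector $\mA^{-1}\vz$ can be computed exactly with $\Otil(n^\omega\log U)$ bit operations.
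\item[(b)] \textup{\cite[Section 3]{DDH07}} Given $\ell\ge\log(nU)$ with $\mx{\mA^{-1}}\le2^\ell$, an integer matrix $\mZ$ with $\mx{\mZ-\mA^{-1}}\le1$ can be computed with $\Otil(n^\omega\ell)$ bit operations.
\item[(c)] \textup{\cite[Section 9]{BLS23}} A Las Vegas algorithm with $\Otil(n^\omega\log U)$ expected bit operations computes positive integers $s_1,\dots,s_n$ and vectors $\vx_t,\vy_t\in\{0,\dots,s_t-1\}^n$ such that
\[
s_{t+1}\mid s_t,\qquad \prod_{t=1}^n s_t=|\det\mA|,\qquad \mA^{-1}-\sum_{t=1}^n\frac{\vx_t\vy_t^\top}{s_t}\in\Z^{n\times n}.
\]
\end{enumerate}
\end{lemma}

Part (b) is logarithmically stable inversion, run with $\Otil(\ell)$ bits of precision on a matrix of condition number $2^{O(\ell)}$. Part (c) is the outer product adjoint formula, with the Smith invariant factors listed in decreasing order. With $O(\log n)$ restarts, its time bound holds in the worst case and it fails with probability $O(n^{-2})$.

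\paragraph{Schur complement.}
Let $\mM=\mA^{-1}$, and let $\mM_{IJ}$ be a nonsingular square submatrix. Write $\bar I,\bar J$ for the complements of $I,J$. Gaussian elimination with pivot rows $I$ and pivot columns $J$ leaves the matrix $\mM'=\mM-\mM_{:J}(\mM_{IJ})^{-1}\mM_{I:}$, which vanishes on those rows and columns. The block inversion formula gives
\begin{equation}\label{eq:schur}
\mM'_{\bar I\bar J}=(\mA_{\bar J\bar I})^{-1},\qquad
|\det\mM_{IJ}|=\frac{|\det\mA_{\bar J\bar I}|}{|\det\mA|}.
\end{equation}

\paragraph{Floating-point numbers.}
A floating-point number with $b$ significant bits is $a\cdot2^e$, with integers $a,e$ and $|a|<2^b$. The exponent is stored in binary and is not restricted in advance. Correct rounding returns the nearest such number, with a fixed rule for ties. In particular, only zero is rounded to zero.

\paragraph{Parameters.}
In Sections~\ref{sec:split} and~\ref{sec:float}, $\mA$ and $U$ are as in Theorem~\ref{thm:main}, $\epsilon\in(0,1)$, and
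\[
w=\lceil3\log(nU/\epsilon)\rceil,\qquad \beta=2^w,\qquad K=2^{\lfloor0.0242\log n\rfloor},\qquad\Lambda=\lceil n/K\rceil .
\]
The \emph{length} of a rational number is the number of base-$\beta$ digits in its stored numerator and denominator. Every minor of $\mA$ has absolute value at most $(nU)^n\le\beta^n$.

\section{Matrices Associated with the Inverse}\label{sec:split}

The entries of $\mA^{-1}$ have length $O(n)$. In this section we show that, for both the integer part and the fractional part, the long numbers can be confined to a matrix of small rank.

\begin{definition}[Split form]
A split form of $\mS\in\Q^{n\times n}$ is an expression $\mS=\mP\mQ+\mE$ in which, for some $k=O(K\log n)$,
\begin{itemize}
\item $\mP\in\Q^{n\times k}$ has entries of length $O(n)$;
\item $\mQ\in\Z^{k\times n}$ satisfies $\mx{\mQ}<\beta^{\Lambda}$;
\item $\mE\in\Q^{n\times n}$ has entries of length $O(n/K)$.
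\end{itemize}
\end{definition}

\begin{lemma}\label{lem:fold}
Suppose we are given $\mS=\sum_{t=1}^r\vx_t\vy_t^\top/d_t$ with $r\le n$, integer vectors $\vx_t,\vy_t$, and positive integers $d_t$ such that $d_{t+1}\mid d_t$. Suppose that $d_t$ and the entries of $\vx_t,\vy_t$ have length $O(n/t)$. Then a split form of $\mS$, with all denominators dividing $d_1$, can be computed with $\Otil(n^{2.976}w)$ bit operations.
\end{lemma}

\begin{proof}
For $t<K$, write $\vy_t=\sum_e\beta^{e\Lambda}\vy_{t,e}$ using $O(K/t)$ integer vectors whose entries are less than $\beta^\Lambda$ in absolute value. Make $\beta^{e\Lambda}\vx_t/d_t$ a column of $\mP$, and make $\vy_{t,e}^\top$ the corresponding row of $\mQ$. The number of columns is $\sum_{t<K}O(K/t)=O(K\log n)$.

Let $\mE$ be the sum of the terms with $t\ge K$. For $h=K,2K,4K,\dots$, the terms with $h\le t<2h$ add up to
\[
\frac1{d_h}\sum_{h\le t<2h,\ t\le r}\Big(\frac{d_h}{d_t}\vx_t\Big)\vy_t^\top .
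\]
This sum consists of at most $h/K$ integer matrix products, each with inner dimension at most $K$ and entries of length $O(n/h)$. By~\eqref{eq:rect}, it costs
\[
(h/K)\cdot n^{2+o(1)}\cdot\Otil(nw/h)=n^{3+o(1)}\,\Otil(w)/K=\Otil(n^{2.976}w).
\]
We add the $O(\log n)$ groups over the common denominator $d_K$. This takes $\Otil(n^3w/K)$ bit operations and gives entries of length $O(n/K)$.
\end{proof}

\begin{lemma}\label{lem:frac}
With $\Otil(n^{2.976}w)$ bit operations and failure probability $O(n^{-2})$, we can compute a split form of a matrix $\Sfrac$ such that $\mA^{-1}-\Sfrac\in\Z^{n\times n}$. All denominators in this split form divide $\det\mA$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:known}(c), we have $s_t^{\,t}\le s_1\cdots s_t\le|\det\mA|\le\beta^n$. So $s_t$ and the entries of $\vx_t,\vy_t$ have length $O(n/t)$, and Lemma~\ref{lem:fold} applies.
\end{proof}

\subsection{The Integer Part via Schur Complements}

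Lemma~\ref{lem:frac} says nothing about the large entries of the inverse of an ill-conditioned matrix. For example, $\Sfrac=0$ when $\det\mA=\pm1$. We obtain a second expansion, in which pivots play the role of the invariant factors.

\begin{lemma}\label{lem:int}
With $\Otil(n^{2.976}w)$ bit operations and failure probability $O(n^{-2})$, we can compute a split form of a matrix $\Sint$ such that $\mx{\mA^{-1}-\Sint}\le n$.
\end{lemma}

\begin{proof}
Let $r=\lfloor\sqrt n\rfloor$ and $\mM_0=\mA^{-1}$. In step $t\in[r]$, we choose a nonzero pivot $\pi_t=(\mM_{t-1})_{i_tj_t}$ and set
\[
\vu_t=(\mM_{t-1})_{:j_t},\qquad \vv_t^\top=(\mM_{t-1})_{i_t:}/\pi_t,\qquad \mM_t=\mM_{t-1}-\vu_t\vv_t^\top .
\]
We never store $\mM_t$. By~\eqref{eq:schur}, it is the inverse of a submatrix of $\mA$, padded with zeros. So Lemma~\ref{lem:known}(a) multiplies $\mM_t$ or its transpose by a vector in $\{-1,0,1\}^n$ exactly. Up to sign, the product of the first $t$ pivots is the minor of $\mA^{-1}$ on the pivot rows and columns. Hence~\eqref{eq:schur} and $|\det\mA|\geq1$ give
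\begin{equation}\label{eq:pivots}
|\pi_1\cdots\pi_t|\le\beta^n .
\end{equation}

\emph{Choosing the pivots.} Let $\mu_t=\mx{\mM_t}$. Draw $\lceil3\log n\rceil$ uniformly random vectors $\vz\in\{-1,1\}^n$. Let $i_t$ be a row attaining the largest value of $|(\mM_{t-1}\vz)_i|$ over all $i$ and all these $\vz$. Compute that row, and let $j_t$ be the position of its largest entry in absolute value.

Consider a row $i$ that contains an entry of magnitude $\mu_{t-1}$. Flipping the corresponding coordinate of $\vz$ changes $(\mM_{t-1}\vz)_i$ by $2\mu_{t-1}$. So $|(\mM_{t-1}\vz)_i|\ge\mu_{t-1}$ with probability at least $1/2$. Therefore, with probability at least $1-n^{-3}$, row $i_t$ has $\ell_1$-norm at least $\mu_{t-1}$, and then $|\pi_t|\ge\mu_{t-1}/n$. Assume this holds in all $r$ steps. (The algorithm aborts if it meets a zero pivot or exceeds its time bound.)

\emph{Bounding the entries.} The choice of $j_t$ gives $\|\vv_t\|_\infty=1$, so $\mu_t\le2\mu_{t-1}$. Thus $\mu_{t-1}\le2^{t-s}\mu_{s-1}\le2^{t-s}n|\pi_s|$ for all $s\in[t]$. We multiply these $t$ inequalities and use~\eqref{eq:pivots} and $t\le n/t$ to get
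\[
\mu_{t-1}\le2^{t/2}\,n\,\beta^{n/t}\le d_t,\qquad\text{where } d_t:=\beta^{\lceil3n/t\rceil}.
\]

\emph{Rounding.} Obtain $\vx_t$ and $\vy_t$ by rounding the entries of $\vu_t$ and $d_t\vv_t$ to nearest integers. Both vectors are bounded by $d_t$, and $d_{t+1}\mid d_t$. Moreover,
\[
\mx{\vu_t\vv_t^\top-\vx_t\vy_t^\top/d_t}
\le\|\vu_t\|_\infty\,\|\vv_t-\vy_t/d_t\|_\infty+\|\vu_t-\vx_t\|_\infty\,\|\vy_t/d_t\|_\infty\le1 .
\]
Since $\mu_r\le2d_r=2^{O(\sqrt n\,w)}$, Lemma~\ref{lem:known}(b) gives an integer matrix $\mZ$ with $\mx{\mZ-\mM_r}\le1$. Set
\[
\Sint=\mZ+\sum_{t=1}^r\vx_t\vy_t^\top/d_t .
\]
As $\mA^{-1}=\mM_r+\sum_t\vu_t\vv_t^\top$, we have $\mx{\mA^{-1}-\Sint}\le r+1\le n$. Apply Lemma~\ref{lem:fold} to the sum and add $\mZ$ to the resulting $\mE$. This is a split form because the entries of $\mZ$ have length $O(\sqrt n)$. The $O(r\log n)$ exact solves and the computation of $\mZ$ take $\Otil(n^{\omega+1/2}w)$ bit operations, which is within the bound.
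\end{proof}

\section{Selected Correlations}\label{sec:corr}

In the Fourier domain, a shift becomes a weighting of the frequencies. If all pairs $(i,j)$ used the same weights, the problem in Theorem~\ref{thm:corr} would be one matrix product. We show that, apart from a few frequencies, every weighting is close to a combination of a few fixed ones.

Let $\gamma=\frac53-\log3>0.0817$, so that $1-\gamma$ is the binary entropy of $1/3$. A set of size $m$ has at most $2^{(1-\gamma+o(1))m}$ subsets of size at most $(1/3+o(1))m$.

\begin{lemma}\label{lem:poly}
Let $a_1,\dots,a_m$ be complex numbers of modulus one, and let $\phi(x)=\prod_la_l^{x_l}$ for $x\in\{0,1\}^m$. There are a multilinear polynomial $\psi$ of degree at most $m/3+O(m/\log m)$ and a set $B\subseteq\{0,1\}^m$ of size at most $2^{(1-\gamma+o(1))m}$ such that
\[
|\phi(x)-\psi(x)|\le2^{-9m}\qquad\text{for all }x\notin B.
\]
The coefficients of $\psi$ have modulus at most $2^{O(m\log m)}$. All bounds are uniform in $a_1,\dots,a_m$ as $m\to\infty$.
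\end{lemma}

\begin{proof}
Let $v=\lceil\sqrt m\rceil$ and $\xi=e^{2\pi\mathrm{i}/v}$. Rounding $a_l$ to a nearest power of $\xi$ gives $a_l=\xi^{c(l)}(1+\eta_l)$ with $c(l)\in[v]$ and $|\eta_l|\le\pi/v$. Call $\{l:c(l)=c\}$ \emph{class} $c$. Let $m_c$ be its size and let $y_c(x)$ be the sum of $x_l$ over it. Then $\phi=\phi_1\phi_2$, where
\[
\phi_1(x)=\prod_{c=1}^v\xi^{c\,y_c(x)},\qquad \phi_2(x)=\prod_{l=1}^m(1+\eta_lx_l).
\]

Let $\psi_2$ consist of the terms of $\phi_2$ of degree at most $d=\lceil10m/\log(v/\pi)\rceil=O(m/\log m)$. On the whole cube, $|\phi_2-\psi_2|\le2^m(\pi/v)^d\le2^{-9m}$.

For $\phi_1$, list the integers $0,\dots,m_c$ as $z_{c,0},z_{c,1},\dots$ in order of increasing distance from $m_c/2$. Then $s\le2|z_{c,s}-m_c/2|$ for every $s$. Newton interpolation at these nodes gives
\[
\xi^{cy}=\sum_{r=0}^{m_c}\lambda_{c,r}\prod_{s<r}(y-z_{c,s})\qquad\text{for }y\in\{0,\dots,m_c\}.
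\]
The $r$th term can be nonzero at such a $y$ only if $r\le2|y-m_c/2|$. Substitute $y=y_c(x)$ and multiply over all $c$. This writes $\phi_1$ as a sum of terms indexed by $(r_1,\dots,r_v)$, each of degree at most $\sum_cr_c$. Let $\psi_1$ be the sum of the terms with $\sum_cr_c\le m/3$.

If $\psi_1(x)\ne\phi_1(x)$, then some omitted term is nonzero at $x$. Hence $\sum_c|y_c(x)-m_c/2|>m/6$, and
\[
\sum_c\min\{y_c(x),\,m_c-y_c(x)\}=\frac m2-\sum_c\Big|y_c(x)-\frac{m_c}2\Big|<\frac m3 .
\]
So $x$ is within Hamming distance $m/3$ of a vector that is constant on each class. Let $B$ be the set of all such $x$. It is a union of at most $2^v$ Hamming balls of radius $m/3$, so it has the stated size.

Let $\psi$ be $\psi_1\psi_2$, reduced using $x_l^2=x_l$. Outside $B$, we have $|\phi-\psi|=|\phi_1|\,|\phi_2-\psi_2|\le2^{-9m}$.

Finally, $|\lambda_{c,r}|\le m+1$, because $\lambda_{c,r}$ is a divided difference of numbers of modulus one at distinct integers. There are at most $(m+1)^v$ terms in $\psi_1$. So the moduli of the coefficients of $\psi$ sum to at most $(m+1)^{2v}(2m)^m\,2^m=2^{O(m\log m)}$.
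\end{proof}

\begin{lemma}\label{lem:rigid}
Let $H=2^m$ be sufficiently large, and let $\mF_{\sigma x}=e^{2\pi\mathrm{i}\sigma x/H}$ for $0\le\sigma,x<H$. With $H^{3+o(1)}$ bit operations we can compute matrices $\mL$, $\mR$, and $\mGam$ such that
\[
\mx{\mF-\mL\mR-\mGam}\le H^{-8}.
\]
Here $\mL$ has at most $H^{1-\gamma+o(1)}$ columns, and each row of $\mGam$ has at most $H^{1-\gamma+o(1)}$ nonzero entries. All entries are complex fixed-point numbers with $O(m\log m)$ bits.
\end{lemma}

\begin{proof}
Identify $x$ with its binary digits, so that $x=\sum_{l=1}^mx_l2^{l-1}$. Row $\sigma$ of $\mF$ is then the function $\phi$ of Lemma~\ref{lem:poly} with $a_l=e^{2\pi\mathrm{i}\sigma2^{l-1}/H}$. Let $\psi_\sigma$ and $B_\sigma$ be given by that lemma.

Index the rows of $\mR$ by the multilinear monomials within the degree bound of the lemma, and let each row list the values of its monomial on the cube. There are at most $H^{1-\gamma+o(1)}$ such monomials. Let row $\sigma$ of $\mL$ hold the coefficients of $\psi_\sigma$, each to within $H^{-10}$. For $x\notin B_\sigma$, we get $|(\mF-\mL\mR)_{\sigma x}|\le2H^{-9}\le H^{-8}$, and we set $\mGam_{\sigma x}=0$. For $x\in B_\sigma$, let $\mGam_{\sigma x}$ be $(\mF-\mL\mR)_{\sigma x}$ to within $H^{-8}$.

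Constructing one $\psi_\sigma$ takes $(m+1)^{O(\sqrt m)}=H^{o(1)}$ sums and products of multilinear polynomials. Each takes $O(H^2)$ operations on numbers with $m^{O(1)}$ bits. Summing over $\sigma$ gives the time bound.
\end{proof}

We can now prove the main result of this section.

\corrTheorem*

\begin{proof}
We first reduce to sequences of zeros and ones. Each $c_{ij}$ has $O(w)$ bits, so it is determined by its residues modulo the first $O(w)$ primes. For each prime, reduce the sequences modulo that prime and split the residues into their $O(\log w)$ bits. By bilinearity, this gives $\Otil(w)$ instances with entries in $\{0,1\}$. The conversions cost $\Otil(w)$ per input or output number. It remains to solve one such instance with $\Otil(n^{-0.0242}\Lambda(n^2+k|W|))$ bit operations.

Let $H$ be the largest power of two not exceeding $n^{0.2967}$. Let $N$ be the power of two in $[2\Lambda,4\Lambda)$, so that $H\mid N$, and let $\zeta=e^{2\pi\mathrm{i}/N}$. For $0\le u<N$, define
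\[
\hat f_{it}[u]=\frac1N\sum_lf_{it}[l]\,\zeta^{-ul},\qquad
\hat g_{tj}[u]=\sum_lg_{tj}[l]\,\zeta^{ul},\qquad
p_{ij}[u]=\sum_{t=1}^k\hat f_{it}[u]\,\hat g_{tj}[u].
\]
Then $|p_{ij}[u]|\le k\Lambda$. Fourier inversion gives $f_{it}[l+\tau]=\sum_u\hat f_{it}[u]\zeta^{u(l+\tau)}$ for $0\le l,\tau<\Lambda$, and hence $c_{ij}=\sum_u\zeta^{u\tau_{ij}}p_{ij}[u]$.

Write $u=a+xN/H$ with $0\le a<N/H$ and $0\le x<H$, and let $\sigma=\tau_{ij}\bmod H$. Then $\zeta^{u\tau_{ij}}=\zeta^{a\tau_{ij}}\mF_{\sigma x}$. Replacing $\mF$ by $\mL\mR+\mGam$ from Lemma~\ref{lem:rigid} changes the sum by at most $Nk\Lambda H^{-8}=o(1)$. So $c_{ij}$ is within $1/8$ of
\begin{equation}\label{eq:eval}
\sum_{a=0}^{N/H-1}\zeta^{a\tau_{ij}}
\Bigg(\sum_r\mL_{\sigma r}\,\Phi^{a,r}_{ij}+\sum_{x:\,\mGam_{\sigma x}\ne0}\mGam_{\sigma x}\,p_{ij}[a+xN/H]\Bigg),
\end{equation}
where
\[
\Phi^{a,r}_{ij}=\sum_{t=1}^k\sum_{x=0}^{H-1}\Big(\mR_{rx}\,\hat f_{it}[a+xN/H]\Big)\,\hat g_{tj}[a+xN/H].
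\]

When fully expanded, \eqref{eq:eval} is a sum of $n^{O(1)}$ products of at most five factors, each of modulus at most $2^{O(\log^2n)}$. Thus approximating $\hat f$, $\hat g$, and the powers of $\zeta$ to $O(\log^2n)$ bits changes it by at most $1/8$. We evaluate~\eqref{eq:eval} exactly on these approximations. Rounding the real part to the nearest integer gives $c_{ij}$.

The matrix $\Phi^{a,r}$ does not depend on the shifts. It is the product of an $n\times kH$ matrix and a $kH\times n$ matrix, and $kH\le n^{0.321}$. By~\eqref{eq:rect}, all of these matrices together cost
\[
(N/H)\cdot H^{1-\gamma+o(1)}\cdot n^{2+o(1)}=n^{2+o(1)}\Lambda H^{-\gamma}
\]
bit operations. This also pays for the sums over $r$ in~\eqref{eq:eval}. For the sums over $x$, we compute each required $p_{ij}[u]$ directly with $k$ multiplications. Over all $(i,j)\in W$, this costs $n^{o(1)}\,k|W|\,\Lambda H^{-\gamma}$. The Fourier transforms cost $\Otil(nk\Lambda)$ and Lemma~\ref{lem:rigid} costs $O(n)$, both of which are smaller. The theorem follows because $0.2967\,\gamma>0.02424$.
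\end{proof}

\section{Floating-Point Entries of the Inverse}\label{sec:float}

To find the exponent of an entry, we multiply it by $\beta^T$ and ask whether the result is small. We work with an integer close to the scaled entry, chosen so that no carries have to be propagated.

\begin{definition}[Probe]
Let $\mS=\mP\mQ+\mE$ be a split form. Write $\mQ_{tj}=\sum_{l=0}^{\Lambda-1}\mQ_{tj}[l]\,\beta^l$ in base $\beta$, with each digit carrying the sign of $\mQ_{tj}$. The probe of entry $(i,j)$ at scale $T\in\Z$ is the integer
\[
Z^{\mS}_{ij}(T)=\sum_{t=1}^k\sum_{l=0}^{\Lambda-1}\big\lfloor\mP_{it}\,\beta^{T+l}\big\rfloor\,\mQ_{tj}[l]+\big\lfloor\mE_{ij}\,\beta^T\big\rfloor .
\]
\end{definition}

Without the floors, this expression would equal $\beta^T\mS_{ij}$. Since $k\Lambda=O(n\log n)$ and $\beta\ge n^3$,
\begin{equation}\label{eq:probe}
\big|Z^{\mS}_{ij}(T)-\beta^T\mS_{ij}\big|\le k\Lambda\beta+1\le\beta^2 .
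\end{equation}
A probe can be a long integer, so we only compute its residue.

\begin{lemma}\label{lem:probe}
Given a split form of $\mS$, a positive integer $q$ with $O(w)$ bits, and scales $T_{ij}$ with $|T_{ij}|=O(n)$, we can compute $Z^{\mS}_{ij}(T_{ij})\bmod q$ for all $i,j\in[n]$ with $\Otil(n^{2.976}w)$ bit operations.
\end{lemma}

\begin{proof}
We start with the term $\lfloor\mE_{ij}\beta^T\rfloor$, where $T=T_{ij}$ and $\mE_{ij}=a/d$ with $d>0$. If $T\ge0$, compute $a'=a\beta^T\bmod dq$ by repeated squaring. The term is congruent to $\lfloor a'/d\rfloor$ modulo $q$. If $T<0$ and $\beta^{-T}>|a|$, the term is $0$ or $-1$ according to the sign of $a$. In the remaining case we divide directly. All numbers involved have length $O(n/K)$, so the total cost is $\Otil(n^3w/K)$.

Next, we tabulate $\lfloor\mP_{it}\beta^e\rfloor\bmod q$ for all $i,t$ and all $|e|\le e_0:=\max_{i,j}|T_{ij}|+2\Lambda$. For this, compute $\lfloor\mP_{it}\beta^{e_0}\rfloor$ once. The other values are its quotients by powers of $\beta$, rounded down, so one pass of Horner's rule modulo $q$ over its digits gives all of them. The tables cost $\Otil(nk\cdot nw)$ in total.

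Finally, write $T_{ij}=\theta_{ij}\Lambda+\tau_{ij}$ with $0\le\tau_{ij}<\Lambda$. There are $O(K)$ possible values of $\theta_{ij}$. For each value $\theta$, apply Theorem~\ref{thm:corr} with
\[
W_\theta=\{(i,j):\theta_{ij}=\theta\},\qquad f_{it}[l]=\big\lfloor\mP_{it}\beta^{\theta\Lambda+l}\big\rfloor\bmod q,\qquad g_{tj}[l]=\mQ_{tj}[l].
\]
Its hypotheses hold since $k=O(K\log n)\le n^{0.0243}$ and $\Lambda=\Theta(n^{0.9758})$. Its output is congruent modulo $q$ to the double sum in the probe. The sets $W_\theta$ partition $[n]^2$, so these calls cost
\[
\Otil\big(n^{-0.0242}\Lambda\,(Kn^2+kn^2)\,w\big)=\Otil(n^{2.9758}w).\qedhere
\]
\end{proof}

\subsection{Approximate Inversion Using Probes}

Correct rounding requires comparing each entry with a given floating-point number. We therefore approximate $\mY=\mA^{-1}-\mG$ for a given matrix $\mG$. Let $\mJ=\mA^{-1}-\Sfrac$, which is an integer matrix, and define the integers
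\begin{equation}\label{eq:Z}
Z_{ij}(T)=-\big\lfloor\beta^T\mG_{ij}\big\rfloor+
\begin{cases}
Z^{\Sint}_{ij}(T)&\text{if }T\le0,\\[2pt]
Z^{\Sfrac}_{ij}(T)+\beta^T\mJ_{ij}&\text{if }T>0.
\end{cases}
\end{equation}
By~\eqref{eq:probe} and Lemma~\ref{lem:int}, for every $T$ we have
\begin{equation}\label{eq:slack}
\big|Z_{ij}(T)-\beta^T\mY_{ij}\big|\le\beta^2+n+1\le2\beta^2 .
\end{equation}

Suppose that each entry of $\mG$ is $a\cdot2^e$ with an $O(w)$-bit integer $a$ and $|e|=O(nw)$. By Cramer's rule, the entries of $\mY$ are then rationals of length $O(n)$. So we can fix an integer $T_0=O(n)$ such that every nonzero $|\mY_{ij}|$ lies in $[\beta^{-T_0},\beta^{T_0}]$. The algorithm is given in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
$\textsc{LeadingDigits}(\mA,\mG,\epsilon)$
\begin{enumerate}
\item Compute split forms of $\Sfrac$ and $\Sint$ by Lemmas~\ref{lem:frac} and~\ref{lem:int}.
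\item Draw independent uniformly random primes $p_1,p_2\le(nw)^7$. Abort if they are equal or if one divides $\det\mA$. Let $q_1$ be the least power of $p_1$ exceeding $2\beta^4$, and let $q=q_1p_2$. Compute $\mJ\bmod q$.
\item Let $z_{ij}(T)$ denote the residue of $Z_{ij}(T)$ modulo $q$ of least absolute value. Say that $T$ \emph{passes} for $(i,j)$ if $|z_{ij}(T)|\le\beta^4$.
\item For every $(i,j)$ for which $T_0+5$ passes, output $0$.
\item For every other $(i,j)$, start with the interval $[-T_0,T_0+5]$ and bisect it at integer points. The midpoint replaces the left endpoint if it passes, and the right endpoint otherwise. Run all these searches simultaneously.
\item When the interval of $(i,j)$ is $[T,T+1]$, output $z_{ij}(T)\cdot\beta^{-T}$.
\end{enumerate}
\end{minipage}}
\caption{Entrywise approximation of $\mA^{-1}-\mG$ by binary search over scales.}
\label{fig:alg}
\end{figure}

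\begin{lemma}\label{lem:search}
Suppose that each entry of $\mG$ is $a\cdot2^e$ with an $O(w)$-bit integer $a$ and $|e|=O(nw)$. Then $\textsc{LeadingDigits}(\mA,\mG,\epsilon)$ uses $\Otil(n^{2.976}w)$ bit operations and, with probability $1-O(n^{-2})$, returns a matrix $\mZ\approxbar_\epsilon\mA^{-1}-\mG$.
\end{lemma}

\begin{proof}
Assume that Step 1 succeeds. This fixes all the integers $Z_{ij}(T)$ before the primes are drawn. Call a scale $T$ \emph{low} for $(i,j)$ if $|Z_{ij}(T)|\le\beta^4$.

\emph{The scales that pass are the low ones.} If $T$ is low, then $z_{ij}(T)=Z_{ij}(T)$ because $q>2\beta^4$, so $T$ passes. Now suppose that $T$ passes but is not low. Then $z_{ij}(T)$ is the unique integer $z\in[-\beta^4,\beta^4]$ congruent to $Z_{ij}(T)$ modulo $q_1$. This $z$ does not depend on $p_2$, and $p_2$ divides $Z_{ij}(T)-z$, which is a nonzero integer with $O(nw)$ bits.

There are $O(n^3)$ triples $(i,j,T)$ with $-T_0\le T\le T_0+5$. So for each $p_1$, only $O(n^4w)$ choices of $p_2$ make any test wrong. Also, $\det\mA$ has at most $nw$ prime factors. There are at least $(nw)^6$ primes to choose from. Hence, with probability $1-O(n^{-2})$, Step 2 does not abort and every test is right. Assume this from now on.

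\emph{Accuracy.} By~\eqref{eq:slack}, the scale $-T_0$ is always low, and $T_0+5$ is low exactly when $\mY_{ij}=0$. So Step 4 finds exactly the zero entries. For any other entry, the left endpoint in Step 5 is always low and the right endpoint never is. This invariant does not require the tests to be monotone in $T$.

At the end, $T$ is low, so $z_{ij}(T)=Z_{ij}(T)$. Since $T+1$ is not low, \eqref{eq:slack} gives $\beta^{T+1}|\mY_{ij}|\ge\beta^4-2\beta^2\ge\beta^4/2$. Therefore
\[
\frac{|z_{ij}(T)\beta^{-T}-\mY_{ij}|}{|\mY_{ij}|}\le\frac{2\beta^2}{\beta^3/2}=\frac4\beta\le\frac\epsilon2 ,
\]
which implies $\mZ_{ij}\approx_\epsilon\mY_{ij}$.

\emph{Running time.} The primes have $O(\log(nw))$ bits and are found by rejection sampling in polylogarithmic time, except with probability $O(n^{-2})$. We know $|\det\mA|$ from Lemma~\ref{lem:known}(c). The modulus $q$ has $O(w)$ bits. It is coprime to $\det\mA$, and thus to all denominators in the split form $\Sfrac=\mP\mQ+\mE$. So we obtain $\mJ\bmod q$ by evaluating $\mA^{-1}-\mP\mQ-\mE$ modulo $q$. This takes $\Otil((n^\omega+n^3/K)w)$ bit operations.

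Steps 4 to 6 consist of $O(\log n)$ rounds, each of which evaluates~\eqref{eq:Z} modulo $q$ at one scale per entry. The two probes come from two calls to Lemma~\ref{lem:probe}. The terms involving $\mG_{ij}$ and $\mJ_{ij}$ need only a shift or a modular exponentiation, at a cost of $\Otil(w)$ per entry.
\end{proof}

Two runs of this algorithm give the main theorem.

\mainTheorem*

\begin{proof}
Let $\epsilon=2^{-b-4}$, so that $w=O(\log n+\log U+b)$. Run \textsc{LeadingDigits} with $\mG=0$ to get $\mZ\approxbar_\epsilon\mA^{-1}$. Let $\mG$ be $\mZ$ rounded to $b+1$ significant bits. This matrix satisfies the hypothesis of Lemma~\ref{lem:search}. A second run, with fresh randomness, tells us whether each entry of $\mA^{-1}-\mG$ is negative, zero, or positive. Both runs succeed with probability $1-O(n^{-2})\ge1-1/n$.

Consider an entry $y=(\mA^{-1})_{ij}$, and let $z=\mZ_{ij}$ and $g=\mG_{ij}$. If $z=0$, then $y=0$. Otherwise, assume by symmetry that $z>0$. Let $g^-<g<g^+$ be consecutive numbers with $b+1$ significant bits. Then $g^+-g\ge2^{-b-1}g^+$ and $g-g^-\ge2^{-b-1}g$. Since $g$ is nearest to $z$, both $g^-$ and $g^+$ are at distance at least $2^{-b-3}z$ from $z$. On the other hand, $|y-z|\le(e^\epsilon-1)z<2^{-b-3}z$. So $g^-<y<g^+$.

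The second run tells us which of $(g^-,g)$, $\{g\}$, and $(g,g^+)$ contains $y$. Rounding to $b$ bits is constant on each of these sets, because the midpoint of two consecutive $b$-bit numbers has $b+1$ significant bits. This determines the correctly rounded value of $y$.
\end{proof}

\signedCorollary*

\begin{proof}
The matrix $\mD+\mC\mA^{-1}\mB$ is the top right block of the inverse of the nonsingular integer matrix
\[
\begin{bmatrix}\mI&-\mC&-\mD\\0&\mA&-\mB\\0&0&\mI\end{bmatrix}.
\]
Apply Theorem~\ref{thm:main} to this $3n\times3n$ matrix.
\end{proof}

\end{document}
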